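# Dynamic Mechanisms for No-Regret Bidders: A Square-Root Threshold for Dominant Strategies

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study sequential auctions in an unknown, uniformly ergodic Markov decision process without resets. Bidders may run arbitrary learning algorithms with regret at most $\rho$ over $T$ rounds. The seller knows $T$ and $\rho$, can withhold goods, and gives counterfactual feedback. He wants each player's realized utility to track its Vickrey-Clarke-Groves value, and truthful bidding to be nearly dominant against adaptive opponents. We give a mechanism whose tracking error and gain from manipulation are both
$$\widetilde O\big(T^{2/3}+\sqrt{\rho T}+(\kappa\rho T)^{2/3}\big),$$
where $\kappa$ is a known bound on how visible one bidder's allocation is to the others. The last two terms are necessary for all mechanisms whose individual rounds are truthful. Once $\rho$ exceeds $\sqrt T$ by a logarithmic factor, they are also necessary for all mechanisms with bounded payments and polynomially many messages. Within these classes we prove a general dichotomy, for finite type spaces, sublinear $\rho$, and a known market that statistically reveals what bidders receive. A truthful offline mechanism can be implemented for learners with asymptotically dominant strategies if and only if $\rho=o(\sqrt T)$ or its bidders take turns choosing from posted menus.

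## 1 Introduction

The Vickrey-Clarke-Groves (VCG) mechanism maximizes welfare and makes truthful bidding a dominant strategy. When auctions are repeated in a market that reacts to the allocations, and the dynamics and values are unknown, the mechanism has to be learned. Leon and Etesami [1] learn it in an average-reward Markov decision process (MDP) that never resets. Their guarantees restrict behavior in two ways. The regret bounds need truthful bidders, and truthfulness holds only against stationary opponents. They ask for a mechanism that also works when bidders run learning dynamics such as online gradient descent (OGD).

This paper gives such a mechanism and determines when both restrictions can be removed together.

A no-regret learner responds only to the effect of her bid on the current round. Reports in [1] affect only later rounds, so every way of reporting has zero regret and a gradient learner never moves. To locate a learner's value within $w$, the seller must let her bids shift her allocation by about $\rho/w$ in total.

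But allocations move the market, and everybody sees the market. A bidder who poses as a learner can therefore send signals through the state, even if all bids, payments and allocations are confidential.

Suppose the seller spreads her influence over $N$ rounds. An opponent then detects a signal with advantage about $\kappa\rho/(w\sqrt N)$. If the opponent's own value is still uncertain by $w$, she can return a favor worth $wT$. The product $\kappa\rho T/\sqrt N$ does not depend on $w$, and the $N$ rounds cost order $N$ in welfare. Balancing the two suggests the rate $(\kappa\rho T)^{2/3}$, which becomes linear at $\rho=\sqrt T$. We prove that this heuristic is correct in both directions.

The results are as follows, in the model of Section 2.

- **A mechanism (Theorem 1).** For known $T$ and $\rho$, it tolerates arbitrary learners with regret $\rho$. For OGD bidders its regret is $\widetilde O(T^{3/4})$, and so is the gain from deviating against such bidders. With another tuning, the regret and the gain against *arbitrary* opponents are $\widetilde O(T^{2/3}+\sqrt{\rho T}+(\kappa\rho T)^{2/3})$.
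- **A matching lower bound (Theorem 2).** The last two terms are necessary for every admissible mechanism (Definition 3), even with one item, two bidders and known dynamics. For fixed $\kappa>0$ and $\rho\ge\sqrt T$, the regret or the gain must be linear.
- **A characterization (Theorem 3).** Fix finite type spaces, a known revealing market and $\rho=o(T)$. If $\rho=o(\sqrt T)$, every truthful offline mechanism can be implemented by admissible mechanisms. Otherwise exactly the serial ones can, such as sequential posted prices.

### Related Works

Bergemann and Välimäki [2] extend VCG to known dynamics. Learned versions are given in [3] for bandits, in [4] for episodic MDPs, and in [1] without resets. The rate $T^{2/3}$ comes from [3, 4]. All these regret bounds assume truthful reports. Our final allocation and prices are plug-in versions of those in [1].

Selling to no-regret buyers was studied in [5], and [6] designs auctions for a single buyer who may be a learner or a planner. Learners need not bid truthfully in second-price auctions [7]. Aggarwal et al. [8] repair this for mean-based learners by randomizing the auction.

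The closest work on elicitation is by Zhang et al. [9]. They learn the utilities of arbitrary $\sqrt T$-regret agents in a normal-form game and steer them with average loss $T^{-1/4}$. They also discuss binary search with payments and prove a lower bound on elicitation. Our $\sqrt{\rho T}$ term is the counterpart of their bounds. Neither [8] nor [9] asks for a dominant strategy in the whole repeated game, which is the source of the third term and of the threshold.

Hiding about $\sqrt N$ units of influence in $N$ noisy rounds is the square-root law of covert communication [10]. Chi-square detectability also governs incentives in repeated games [11]. It is known that interaction separates dominant strategies from ex post equilibrium [12], and [13] studies exogenous leaks of information. Here the leak is forced by the need to serve learners. Pycia and Troyan [14] reach a similar class of sequential mechanisms from a different premise, strong obvious strategy-proofness.

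**Notation:** $[n]=\{1,\dots,n\}$, $S=|\mathcal S|$ and $A=|\mathcal A|$. Superscripts denote rounds. $\widetilde O$ hides factors polynomial in $n$, $S$, $A$, $1/\alpha$ and $\log T$. Throughout, $4\le\rho\le T$.

## 2 Problem Formulation

A seller (player $0$) and $n$ bidders face an MDP with finite state space $\mathcal S$, finite set of allocations $\mathcal A$, and kernel $P$. The state is public. Bidder $i$ sees only her *share* $o_i(a)$ of the allocation $a$, for example her own bundle. We set $o_0(a)=a$. Allocations are *public* if $o_i(a)=a$ for all $i$.

Player $i$ privately receives a reward in $[0,1]$. It is drawn independently from a law that depends only on $(s,o_i(a))$ and has mean $r_i(s,a)$.

**Assumption 1.** $P(s'|s,a)\ge\alpha$ for all $s,a,s'$, where $\alpha>0$ is known.

**Assumption 2.** For each bidder $i$ and allocation $a$ there is a known allocation $a^{-i}$ with $r_i(s,a^{-i})=0$ for all $s$.

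Assumption 1 is taken from [1]. Assumption 2 says that goods can be withheld from a bidder.

Let $\mu$ and $\mu'$ be the laws of the next state together with the shares of the bidders other than $i$, when $a$ and $a^{-i}$ respectively are chosen in state $s$. The market has *visibility at most $\kappa$* if
$$\frac12\sum_x\frac{(\mu(x)-\mu'(x))^2}{\mu(x)+\mu'(x)}\le\kappa^2\qquad\text{for all } i,s,a.\tag{1}$$
This always holds with $\kappa=1$. If withholding $i$'s goods leaves the other shares unchanged, then $\kappa$ measures only how strongly the state reacts.

### 2.1 Online Dynamic Auction

An online mechanism specifies a message set $\mathcal B$, the seller's behavior in Protocol 1, and a recommended strategy for each bidder, which we call *truthful*. That strategy may depend on her own $r_i$.

**Protocol 1.** In each round $t=1,\dots,T$:

1. Using his history and private randomness, the seller picks a *stage auction*. This is a map from $\mathcal B^n$ to lotteries over allocations and payment vectors.
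2. Each bidder sees $s^t$ and sends a sealed message $b_i^t$.
3. The allocation $a^t$, the payments $p_i^t$ and the state $s^{t+1}\sim P(\cdot|s^t,a^t)$ are drawn.
4. Bidder $i$ sees her share, reward and payment. She also gets *counterfactual feedback*: for each $b\in\mathcal B$, the change in the law of $a^t$ and in her expected payment had she sent $b$.

Let $V_i^t(b;\theta)$ be her expected utility in round $t$ from message $b$ if her reward function is $\theta$, with the stage auction and the other messages held fixed. The feedback determines $V_i^t(\cdot;\theta)$ up to an additive constant, which is what a gradient method needs.

### 2.2 Learners, Regret and Manipulation

**Definition 1.** A strategy of bidder $i$ is a *$\rho$-learner* if, against all strategies of the others, with probability at least $1-1/T$,
$$\sup_{b\in\mathcal B}\sum_{t=1}^T\big[V_i^t(b;r_i)-V_i^t(b_i^t;r_i)\big]\le\rho .$$
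A bidder is *compliant* if she is truthful or a $\rho$-learner.

Let $X_i=\sum_t[r_i(s^t,a^t)-p_i^t]$ be the total utility of player $i$, where $p_0^t=-\sum_{i\ge1}p_i^t$. Let $u_i^*$ be the player's average VCG utility, given in (2) below.

**Definition 2.** Over a given class of instances,
$$\mathrm{Reg}(T)=\sup\ \mathbb E\max_{0\le i\le n}|X_i-Tu_i^*|,$$
where the supremum is over instances and profiles of compliant bidders. $\mathrm{Gain}(T)$ is the supremum of the increase in $\mathbb E X_i$ that a bidder obtains by leaving her truthful strategy, over instances and *all* strategies of her opponents.

Each of the three regrets in [1] is at most $(n+1)\mathrm{Reg}(T)$. As in [3], the maximum is inside the expectation, but we track each bidder separately. Truthfulness is asymptotically dominant when $\mathrm{Gain}(T)=o(T)$.

A mechanism could serve all $\rho$-learners vacuously, by making regret $\rho$ unattainable. Either of the following conditions excludes this.

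**Definition 3.** A mechanism is *admissible* if one of the following holds.

- **(A1)** It is *stage-truthful*. For every $i$ and reward function $\theta$, one message $b_i(\theta)$ maximizes $V_i^t(\cdot;\theta)$ in every round, whatever the history and the other messages.
- **(A2)** $\mathcal B$ is finite, bidders' payments lie in $[-p_{\max},p_{\max}]$, and $\rho\ge C_0(1+p_{\max})\sqrt{T\log(2|\mathcal B|T)}$.

The constant $C_0$ is absolute in Theorem 2. In Theorem 3 it depends only on the numbers of bidders and types. Condition (A2) places no incentive requirement on the stage auctions.

## 3 Preliminaries

Let $\Delta(P)$ be the polytope of *occupancy measures*, that is, distributions $q$ on $\mathcal S\times\mathcal A$ with $\sum_a q(s',a)=\sum_{s,a}q(s,a)P(s'|s,a)$ for all $s'$. Each $q$ is stationary for the policy $\pi(a|s)\propto q(s,a)$. Under Assumption 1, each stationary policy $\pi$ has a unique occupancy measure $q^\pi$. Write
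$$J(\pi;f)=\langle q^\pi,f\rangle,\qquad J^*(f;P)=\max_{q\in\Delta(P)}\langle q,f\rangle .$$

The next facts are standard, and (b) is essentially a lemma of [1]. Appendix A includes a proof.

**Proposition 1.** Let Assumption 1 hold and let $\pi$ be stationary.

(a) If $|f|\le F$, then from any initial state, $\mathbb E\big|\sum_{u\le t}f(s^u,a^u)-tJ(\pi;f)\big|\le4F\sqrt{t/\alpha}$.

(b) Let $\widehat P$ be a kernel with $|\widehat P-P|\le\delta$ entrywise. If $\hat q$ is stationary for $\pi$ under $\widehat P$, then $\|\hat q-q^\pi\|_1\le\delta/\alpha$. Hence $|J^*(f;\widehat P)-J^*(f;P)|\le\|f\|_\infty\delta/\alpha$.

## 4 Offline Mechanisms

Let $R=\sum_{j=0}^nr_j$ and $R_{-i}=R-r_i$. The infinite-horizon VCG mechanism of [1] plays an optimal policy for $R$ and charges bidder $i$ the amount $J^*(R_{-i};P)-R_{-i}(s,a)$. The average utilities are
$$u_i^*=J^*(R;P)-J^*(R_{-i};P),\qquad u_0^*=J^*(R;P)-\sum_{i\ge1}u_i^*.\tag{2}$$

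To treat other objectives, fix $P$ and finite sets $\Theta_i$ of reward functions, called *types*, that satisfy Assumption 2. An *offline mechanism* $f$ maps each $\theta\in\prod_i\Theta_i$ to an occupancy measure $q(\theta)$ and a vector $p(\theta)$ of average payments. Put $U_i(\theta)=\langle q(\theta),\theta_i\rangle-p_i(\theta)$. The mechanism is *truthful* if no bidder ever gains by reporting another type.

**Definition 4.** An offline mechanism $f$ is *serial* if it is constant, or if some bidder $i$ with $|\Theta_i|\ge2$ satisfies both of the following for every $\theta_i$:

1. $U_i(\theta_i,\theta_{-i})$ does not depend on $\theta_{-i}$.
2. The restriction of $f$ obtained by replacing $\Theta_i$ with $\{\theta_i\}$ is serial.

For truthful $f$, the first condition says that bidder $i$ always receives a favorite outcome in the entire range of $f$. Thus bidders take turns choosing from posted menus, and later bidders decide only among outcomes that are equally good for the earlier ones. Sequential posted prices are serial. The second-price auction with two bidders and values in $\{1/2,1\}$ is not.

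## 5 Online Learning for the VCG Mechanism with No-Regret Bidders

A message is a *demand curve* $b:\mathcal S\times\mathcal A\times[0,1]\to[0,1]$. The number $b(s,a,c)$ is the bidder's demand for $a$ over $a^{-i}$ at price $c$ in state $s$.

Let $\ell=\log(8nS^2AT^2)$. Given an integer $N\ge\ell$, set
$$L=\Big\lceil\frac{4nAN}{\alpha}\Big\rceil+1,\qquad\delta=\sqrt{\frac\ell N},\qquad\eta=\max\Big\{\frac{18\rho}N,\,5\delta\Big\},$$
$$w_k=(3/4)^{k-1},\qquad\epsilon_k=\frac{9\rho}{Nw_k}.$$
Let $K$ be the number of $k\ge1$ with $w_k\ge\eta$. Then $K=O(\log N)$, and $\epsilon_k\le1/2$ for $k\le K$.

**Algorithm 1 (`Covert-VCG`).** The algorithm stops after round $T$, whichever step it has reached.

1. *Exploration.* For $L$ rounds, choose uniformly random allocations and charge nothing. Let $\widehat P(\cdot|s,a)$ and $\hat r_0(s,a)$ be empirical means over the first $N$ visits to $(s,a)$. If there are fewer visits, use arbitrary feasible values.
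2. *Probing.* Set $I_i(s,a)=[0,1]$ for all $i,s,a$. For each phase $k=1,\dots,K$:
   - In each of $L$ rounds, draw $(i,a)$ uniformly from $[n]\times\mathcal A$. Let $c$ be the midpoint of $I_i(s^t,a)$ and record the demand $d=b_i^t(s^t,a,c)$. Play $a$ with probability $\frac12+\epsilon_k(d-\frac12)$, and $a^{-i}$ otherwise. Charge $\epsilon_kcd$ to bidder $i$ and nothing to the others.
   - At the end of the phase, shrink each $I_i(s,a)$. Delete its lowest quarter if the demands recorded for $(i,s,a)$ in this phase average at least $1/2$. Otherwise delete its highest quarter.
3. *Commitment.* Let $\hat r_i(s,a)$ be the midpoint of $I_i(s,a)$. Put $\widehat R=\sum_{j=0}^n\hat r_j$ and $\widehat R_{-i}=\widehat R-\hat r_i$. Play the policy $\hat\pi$ of a maximizer in $J^*(\widehat R;\widehat P)$. Charge bidder $i$ the amount $J^*(\widehat R_{-i};\widehat P)-\widehat R_{-i}(s^t,a^t)$.

A truthful bidder sends $b(s,a,c)=\mathbb I\{\bar r_i(s,a)\ge c\}$ during probing. If she knows her values, then $\bar r_i=r_i$. Otherwise $\bar r_i(s,a)$ is the mean of her first $N$ exploration rewards with state $s$ and share $o_i(a)$. The two lemmas below are proved in Appendix A.

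### 5.1 Eliciting Values

When $(i,a)$ is drawn in phase $k$,
$$V_i^t(b;\theta)=\text{const}+\epsilon_k\,b(s^t,a,c)\,\big(\theta(s^t,a)-c\big).\tag{3}$$
In all other rounds her message has no effect. The algorithm is therefore stage-truthful.

Let $\mathcal G$ be the event that both of the following hold:

- Every $(s,a)$ occurs at least $N$ times during exploration, and every $(i,s,a)$ occurs at least $N$ times in each probing phase.
- All entries of $\widehat P$, $\hat r_0$ and $\bar r_1,\dots,\bar r_n$ are accurate within $\delta$.

**Lemma 1.** Let $(K+1)L\le T$. For all strategies, $\mathbb P(\mathcal G)\ge1-1/T$. On $\mathcal G$, we have $\|\hat r_i-r_i\|_\infty\le w_{K+1}/2\le\eta/2$ for every bidder who is truthful or whose realized regret is at most $\rho$.

### 5.2 Hiding Signals

Later phases give a bidder more influence. They also leave her opponents less room to respond, because the intervals are nested.

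**Lemma 2.** Let $(K+1)L\le T$, and fix a bidder $i$ and arbitrary strategies of the others. Let $W$ be a function of $(\hat r_j)_{j\in[n]\setminus\{i\}}$ that varies by at most $\omega_k$ on every box of side $w_k$. Then any two strategies of $i$ give values of $\mathbb EW$ that differ by at most
$$\kappa\sqrt{2L}\,\sum_{k\le K}\epsilon_k\omega_k .$$

## 6 Main Results

Theorems 1, 2 and 3 are proved in Appendices B, D and E.

**Theorem 1.** Consider all instances that satisfy Assumptions 1 and 2 and have visibility at most $\kappa$. The seller knows $T,\rho,\kappa$, but not $P$ or the reward functions.

1. Let $N=\lceil\ell+T^{2/3}+\sqrt{\rho T}\,\rceil$. Then Algorithm 1 has $\mathrm{Reg}(T)=\widetilde O(T^{2/3}+\sqrt{\rho T})$. The same bound holds for the gain from any deviation against compliant opponents.
2. Let $N=\lceil\ell+T^{2/3}+\sqrt{\rho T}+(\kappa\rho T)^{2/3}\rceil$. Then
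$$\max\{\mathrm{Reg}(T),\mathrm{Gain}(T)\}=\widetilde O\big(T^{2/3}+\sqrt{\rho T}+(\kappa\rho T)^{2/3}\big).$$
3. In both cases, a truthful bidder has $\mathbb EX_i\ge-\widetilde O(N)$ against arbitrary opponents.

**Remark 1.** By (3), utilities are linear in the demand curve and gradients have norm at most $1$. At most $SAK$ coordinates are ever used. Projected OGD [15] with step $1/\sqrt T$ acts on each coordinate separately, so its regret is at most $(SAK+1)\sqrt T/2$ from any starting point. Part 1 then gives $\widetilde O(T^{3/4})$, which answers the question in [1] for a known horizon.

For the lower bound, let $\mathcal M_\kappa$ be the following market with one item and two bidders:

- $\mathcal S=\mathcal A=\{0,1,2\}$. Allocation $i\ge1$ gives the item to bidder $i$, and allocation $0$ withholds it.
- A bidder's share tells her only whether she won.
- Rewards are noiseless, with $r_0=0$ and $r_i(s,a)=v_i\,\mathbb I\{a=i\}$ for unknown $v_i\in[0,1]$.
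- $P(s'|s,a)=(1-\lambda)/3+\lambda\,\mathbb I\{s'=a\}$, where $\lambda=\kappa/2$.

**Theorem 2.** For $\kappa\in[0,1]$, the market $\mathcal M_\kappa$ satisfies Assumptions 1 and 2 with $\alpha=1/6$, and has visibility at most $\kappa$. There is an absolute constant $c>0$ such that every admissible mechanism for $\mathcal M_\kappa$, even one that knows $P$, satisfies
$$\mathrm{Reg}(T)\ge\sqrt{\rho T}/14,\tag{4}$$
$$\mathrm{Gain}(T)+4\,\mathrm{Reg}(T)\ge cT\min\Big\{1,\frac{\kappa\rho}{\sqrt{\mathrm{Reg}(T)}}\Big\}.\tag{5}$$
Consequently,
$$\max\{\mathrm{Reg}(T),\mathrm{Gain}(T)\}=\Omega\big(\min\{T,\ \sqrt{\rho T}+(\kappa\rho T)^{2/3}\}\big).$$

So whenever $\rho\ge T^{1/3}$ or $\kappa\rho\ge1$, the bound in Theorem 1(2), capped at $T$, is optimal in $T$, $\rho$ and $\kappa$ up to logarithms. At $\rho=\sqrt T$, the optimal rate is $T^{3/4}$ if $\kappa=0$ and is linear for every fixed $\kappa>0$. In $\mathcal M_\kappa$ the impossibility is thus caused by the reaction of the state alone.

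Knowledge of the horizon is also needed, even for very accurate learners.

**Corollary 1.** Fix $\kappa>0$ and $\rho=4$. Suppose one stage-truthful mechanism for $\mathcal M_\kappa$ is used for all $T$ and has $\mathrm{Reg}(T)=o(T)$. Then $\liminf_T\mathrm{Gain}(T)/T>0$.

We now turn to general offline mechanisms.

**Definition 5.** The market is *revealing* if allocations are public, or if every type $\theta$ of every bidder has a function $\phi_\theta$ with
$$\sum_{s'}P(s'|s,a)\phi_\theta(s,s')=\theta(s,a)\qquad\text{for all }s,a.$$

The second condition holds, for example, if in each state the rows $P(\cdot|s,a)$ are linearly independent.

**Definition 6.** An offline mechanism $f$ is *implementable at regret level $(\rho_T)$* if some sequence of admissible mechanisms has both of the following properties:

1. The empirical state-action frequencies and average payments converge to $f(\theta)$ in $L^1$, uniformly over $\theta$ and over compliant profiles.
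2. $\mathrm{Gain}(T)=o(T)$.

**Theorem 3.** Fix a known revealing market and finite type sets that satisfy Assumptions 1 and 2. Let $4\le\rho_T=o(T)$. A truthful offline mechanism is implementable at regret level $(\rho_T)$ if and only if it is serial or $\rho_T=o(\sqrt T)$.

## 7 Conclusion

The dynamic VCG mechanism can be learned from arbitrary no-regret bidders. In a revealing market, however, a seller who makes his auction learnable also lets the bidders communicate. Under the conditions of Theorem 3, he can hide this channel when $\rho=o(\sqrt T)$. Otherwise only serial mechanisms keep dominant strategies.

The lower bounds have two limits of scope. They require each learner's realized utility to track its target, so they do not cover a seller who cares only about welfare or about expected utilities. They also concern dominance: the opponent who answers a signal is not claimed to be optimizing. It remains open whether they extend to bidders who receive only bandit feedback.

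## Appendix A: Proofs of Proposition 1 and the Lemmas in Section 5

### A.1 Proof of Proposition 1

All entries of the transition matrix $P^\pi$ are at least $\alpha$. It therefore contracts $\ell_1$ distances between distributions by the factor $1-\alpha S$.

For (a), put $e^u=f(s^u,a^u)-J(\pi;f)$, so that $|e^u|\le2F$. Given the trajectory up to $(s^u,a^u)$, the conditional mean of $e^{u+k}$ is at most $2F(1-\alpha)^{k-1}$ in absolute value. Hence
$$\mathbb E\Big(\sum_{u\le t}e^u\Big)^2\le4F^2t(1+2/\alpha)\le12F^2t/\alpha .$$

For (b), the state marginals $\nu$ and $\hat\nu$ satisfy $\|\nu-\hat\nu\|_1\le(1-\alpha S)\|\nu-\hat\nu\|_1+S\delta$. Also $\|q^\pi-\hat q\|_1=\|\nu-\hat\nu\|_1$. The last claim follows because every policy has a stationary distribution under each kernel. ∎

### A.2 Proof of Lemma 1

Consider any round of a phase other than its first, and condition on the past before that round's state is drawn. A given pair $(s,a)$ in exploration, or a given triple $(i,s,a)$ in probing, occurs with probability at least $\alpha/(nA)$. Its count therefore dominates a binomial variable of mean at least $4N$. By the Chernoff bound, the count is below $N$ with probability at most $e^{-9N/8}\le e^{-\ell}$.

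There are at most $nSAT$ counts. There are at most $3nS^2A$ empirical means, and by Hoeffding's inequality each errs by more than $\delta$ with probability at most $2e^{-2\ell}$. A union bound gives $\mathbb P(\mathcal G)\ge1-1/T$.

Now work on $\mathcal G$, and suppose that $r_i(s,a)$ is deleted from its interval in phase $k$. Then $|r_i(s,a)-c|\ge w_k/4$. Moreover, the average recorded demand differs from the correct demand $\mathbb I\{r_i(s,a)\ge c\}$ by at least $1/2$.

A truthful bidder gives the correct demand every time, since $\delta<w_k/4$. So this cannot happen to her. For any other bidder, (3) shows that these rounds contribute at least
$$\epsilon_k\cdot\frac{w_k}4\cdot\frac N2=\frac{9\rho}8$$
to her regret against the message $\mathbb I\{r_i\ge c\}$. Every other round contributes a nonnegative amount, so her regret exceeds $\rho$.

Thus, for the bidders in the statement, each true value stays in its interval. The final width is $w_{K+1}<\eta$. ∎

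### A.3 Proof of Lemma 2

For $k=0,\dots,K$, let *experiment $k$* be the algorithm with $i$'s demands replaced by $1/2$ in all phases after $k$. Experiment $K$ is the real one.

The *outside record* consists of the states, the drawn pairs, and the private randomness, messages and observations of the bidders other than $i$, up to the end of probing. It determines their intervals, and hence $W$.

In an exploration round, or when a bidder other than $i$ is drawn, the law of the next entry of this record depends only on the record so far. When $(i,a)$ is drawn, the others pay nothing and their feedback is zero. The next state and their shares then have law
$$\tfrac12(\mu+\mu')+e(\mu-\mu'),\qquad e=\epsilon_k(d-\tfrac12),$$
and their rewards follow fixed laws given the current state and their shares. In particular, the law of the record in experiment $0$ does not depend on $i$'s strategy.

Experiments $k-1$ and $k$ agree before phase $k$. Condition on the complete history at the start of that phase. Then $W$ is confined to an interval of length $\omega_k$.

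During phase $k$, conditioning only on the outside record replaces $e$ by a conditional mean, which still has absolute value at most $\epsilon_k/2$. By (1), the chi-square divergence of one round from the case $e=0$ is at most $4e^2\kappa^2\le\epsilon_k^2\kappa^2$. This also bounds the Kullback-Leibler divergence. After phase $k$, the record evolves by the same rule in both experiments.

By the chain rule and Pinsker's inequality, the two laws of the record are within $\kappa\epsilon_k\sqrt{L/2}$ in total variation. So $\mathbb EW$ changes by at most $\omega_k\kappa\epsilon_k\sqrt{L/2}$. Sum over $k$, and compare each of the two strategies with experiment $0$. ∎

## Appendix B: Proof of Theorem 1

Put $T_0=(K+1)L$ and $\mathcal E=n^3\big(T_0+T\eta/\alpha+\sqrt{T/\alpha}\big)$. Then
$$\mathcal E=\widetilde O\big(N+T/\sqrt N+\rho T/N\big),$$
which is $\widetilde O(N)$ for both choices of $N$.

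The rounds before commitment contribute $O(nT_0)$ to every quantity in the theorem, so we may assume $T_0\le T$. During commitment, utilities per round are $O(n^2)$. The failure of $\mathcal G$ or of a learner's regret bound has probability at most $(n+1)/T$, and so contributes $O(n^3)$. By Proposition 1(a), replacing the utilities during commitment by their stationary averages costs $O(n^2\sqrt{T/\alpha})$ in $L^1$, summed over the players.

The stationary average for bidder $i$ is
$$\bar u_i=J(\hat\pi;r_i+\widehat R_{-i})-J^*(\widehat R_{-i};\widehat P).$$
Let $Q_i=r_0+\sum_{j\in[n]\setminus\{i\}}\hat r_j$, and define
$$W_i=J^*(r_i+Q_i;P)-J^*(Q_i;P)\in[0,1].$$
On $\mathcal G$, Proposition 1(b) gives, for all strategies,
$$\bar u_i\le W_i+O(n\eta/\alpha).\tag{6}$$
It also gives $J(\hat\pi;\widehat R)\ge J^*(\widehat R;P)-2(n+1)\delta/\alpha$. Therefore, on $\mathcal G$,
$$\|\hat r_i-r_i\|_\infty\le\eta\quad\Longrightarrow\quad\bar u_i\ge W_i-O(n\eta/\alpha).\tag{7}$$

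**Regret.** If all bidders are compliant, Lemma 1 gives $|W_i-u_i^*|\le n\eta$ outside the failure events. By (6) and (7), each $\bar u_i$ is within $O(n\eta/\alpha)$ of $u_i^*$. The welfare of $\hat\pi$ is within $O(n\eta/\alpha)$ of the optimum. By subtraction, the seller's average utility is within $O(n^2\eta/\alpha)$ of $u_0^*$. Hence $\mathrm{Reg}(T)=O(\mathcal E)$.

**Individual rationality.** By Lemma 1, (7) applies to a truthful bidder against arbitrary opponents. Since $W_i\ge0$, we get $\mathbb EX_i\ge-O(\mathcal E)$.

**Truthfulness.** By (6) and (7), a deviation gains at most
$$O(\mathcal E)+T\,\big|\mathbb E_{\rm deviation}W_i-\mathbb E_{\rm truthful}W_i\big|.$$
Against compliant opponents, both expectations are within $n\eta+n/T$ of $u_i^*$, so the gain is $O(\mathcal E)$.

Against arbitrary opponents, apply Lemma 2 with $\omega_k=2nw_k$. Since $\epsilon_kw_k=9\rho/N$ in every phase, the second term is at most
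$$T\kappa\sqrt{2L}\cdot\frac{18nK\rho}N=\widetilde O\Big(\frac{\kappa\rho T}{\sqrt N}\Big).$$
This is $\widetilde O(N)$ when $N\ge(\kappa\rho T)^{2/3}$. ∎

## Appendix C: Auxiliary Lemmas for the Lower Bounds

Fix an admissible mechanism and type sets $\Theta_i$ of size at most $m$. Write $\operatorname{avg}$ for the uniform average over $\Theta_i$. Extend $V_i^t$ linearly to lotteries over messages, and omit the index $i$ where it is clear. Define:

- under (A1), $\beta=2$ and $h=0$;
- under (A2), $\beta=1+2p_{\max}$ and $h=\beta\sqrt{(T/2)\log(|\mathcal B|+1)}$.

With $C_0=200nm$, condition (A2) gives
$$\beta\sqrt{T\log(2|\mathcal B|T)}\le\frac{\rho}{100nm}.\tag{8}$$

### C.1 Hesitant Learners

**Lemma 3.** From her past feedback, bidder $i$ can compute lotteries $\sigma_\theta^t$ over messages, one for each $\theta\in\Theta_i$, with the following property. Put $\bar\sigma^t=\operatorname{avg}_\theta\sigma_\theta^t$. On every history, for all $t$, $\theta$ and $b\in\mathcal B$,
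$$\sum_{u\le t}\big[V^u(b;\theta)-V^u(\sigma_\theta^u;\theta)\big]\le h,\qquad\sum_{u\le t}\big[V^u(\bar\sigma^u;\theta)-V^u(\sigma_\theta^u;\theta)\big]\le h.$$

*Proof.* Under (A1), take $\sigma_\theta^t=b_i(\theta)$.

Under (A2) we use a fixed point, in the spirit of [17]. For each $\theta$, run exponential weights over the messages and one extra expert $*$ that plays $\bar\sigma^t$. Given the current weights $w_\theta$, which are positive and sum to one, put
$$\bar\sigma^t(b)=\frac{\sum_\theta w_\theta(b)}{\sum_\theta(1-w_\theta(*))},\qquad\sigma_\theta^t(b)=w_\theta(b)+w_\theta(*)\bar\sigma^t(b).$$
Then $\bar\sigma^t$ is indeed the average of the $\sigma_\theta^t$. Each round's payoffs lie in an interval of length $\beta$. Exponential weights over $|\mathcal B|+1$ experts, tuned to $T$, therefore has regret at most $h$ at all times $t\le T$ [16, Theorem 2.2]. ∎

The loss of type $\theta$ from imitating type $z$ in round $t$ is
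$$g^t(\theta,z)=V^t(\sigma_\theta^t;\theta)-V^t(\sigma_z^t;\theta).$$
We have $|g^t|\le\beta$. This is immediate under (A2). Under (A1), $g^t\ge0$, and payments cancel in $g^t(\theta,z)+g^t(z,\theta)$, so this sum is at most $2$.

Suppose a bidder of type $\theta$ draws her messages from $\sigma_{z^1}^1,\sigma_{z^2}^2,\dots$, and put $D_\theta^t=\sum_{u\le t}g^u(\theta,z^u)$.

**Fact 1.** If she switches permanently to $\sigma_\theta$, at the latest after the first round with $D_\theta^t\ge\rho/2$, then she is a $\rho$-learner.

*Proof.* Her regret is at most $h+\rho/2+\beta$ plus the error from sampling her messages. Under (A1) there is no sampling error, and $\rho\ge4$. Under (A2), Azuma's inequality bounds the error by $\beta\sqrt{2T\log T}$ with probability at least $1-1/T$. Now apply (8). ∎

The *hesitant* strategy of type $\theta$ uses a *code* $z^1,\dots,z^T$ of independent uniform elements of $\Theta_i$. It plays $\sigma_{z^t}^t$ up to and including round
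$$\tau_i=\min\Big\{t:\max_{\theta'\in\Theta_i}D_{\theta'}^t\ge\rho/2\Big\},$$
and plays $\sigma_\theta^t$ afterwards. We set $\tau_i=\infty$ if there is no such round, as happens when $|\Theta_i|=1$. By Fact 1, this strategy is a $\rho$-learner.

Hesitant strategies ignore rewards. If all bidders are hesitant, the play through round $\tau=\min_i\tau_i$ therefore does not depend on their types.

We also need to bound how negative the losses can be. Let
$$Z=\operatorname{avg}_\theta\ \max_{t\le\tau_i\wedge T}(-D_\theta^t)^+ .$$
Under (A1), $Z=0$. Under (A2), the sum $\sum_{u\le t}\operatorname{avg}_zg^u(\theta,z)$ is at least $-h$ by Lemma 3. It differs from $D_\theta^t$ by a martingale whose increments have variance at most $\beta^2$. Doob's inequality gives $\mathbb EZ\le h+2\beta\sqrt T$. By (8), in both cases,
$$\mathbb EZ\le\frac\rho{16nm}.\tag{9}$$
This argument requires only that no other player uses $z^t$ before round $t$ ends.

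### C.2 The Signalling Lemma

In a revealing market, each type $\theta$ has a statistic $\phi_\theta^t$ that all bidders see before round $t+1$ and whose conditional mean given the play up to $a^t$ is $\theta(s^t,a^t)$. It is either $\phi_\theta(s^t,s^{t+1})$ or $\theta(s^t,a^t)$ itself. Let $F\ge1$ bound the absolute values of these statistics.

**Lemma 4.** Let the market be revealing. Suppose that functions $U_i$ and numbers $\Lambda\ge0$, $\gamma>0$ and $\bar t\in[T]$ satisfy the following.

(i) $\mathbb E|X_i-TU_i(\theta)|\le\Lambda$ for every bidder, type profile and compliant strategy profile.

(ii) For each $i$ with $|\Theta_i|\ge2$, there are profiles $\theta^+,\theta^-$ that differ only in the type of one bidder $j\ne i$ and have $U_i(\theta^+)-U_i(\theta^-)\ge\gamma$.

(iii) $\mathbb P(\tau\le\bar t)\ge1/2$ when all bidders are hesitant.

Then
$$\mathrm{Gain}(T)\ge\frac{\gamma T}{32nm}\cdot\frac{\rho}{\rho+17F\sqrt{n\bar t}}-4\Lambda .$$

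*Proof.* By (iii), some bidder $i$ has $\mathbb P(\tau_i=\tau\le\bar t)\ge1/(2n)$. She has at least two types. Take $j$ and $\theta^\pm$ from (ii).

*Step 1: the opponents.* All bidders other than $i$ and $j$ are hesitant, with their types in $\theta^\pm$. Give bidder $j$ the code $(z^t)$ of bidder $i$. She computes
$$Y^t=\sum_{u\le t}\big(\phi_{z^u}^u-\operatorname{avg}_{\theta\in\Theta_i}\phi_\theta^u\big).$$
Define
$$H=\rho/2+(2F+\beta)\sqrt{8n\bar t},\qquad\tau^*=\min\big\{\bar t,\ \tau_j,\ \min\{t:|Y^t|\ge H\}\big\}.$$
Then $|Y^{\tau^*}|\le H+2F$.

Bidder $j$ hesitates using her own independent code. After round $\tau^*$, she selects $\theta_j^+$ with probability
$$\frac12+\frac{Y^{\tau^*}}{2(H+2F)},$$
and $\theta_j^-$ otherwise. She then continues the hesitant strategy of the selected type. This is possible because $\tau^*\le\tau_j$. Let $E^+$ and $E^-$ be the two selection events.

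*Step 2: the value of the selection.* Let $i$ be either truthful or hesitant. Couple the run with the two runs in which $j$ has type $\theta_j^\pm$ and is hesitant from the start. Both of these runs are compliant. On $E^\pm$, the allocations and payments coincide with those of the corresponding run. By (i),
$$\Big|\mathbb EX_i-TU_i(\theta^-)-T\big(U_i(\theta^+)-U_i(\theta^-)\big)\mathbb P(E^+)\Big|\le2\Lambda .\tag{10}$$

If $i$ is truthful, then $z^t$ is independent of the play through round $t$. So $Y$ is a martingale, and $\mathbb P(E^+)=1/2$.

*Step 3: what the seller learns, the market shows.* Now let $i$ be hesitant, and consider a round $t\le\tau_i$. Condition on the past, the stage auction and the other messages, but not on $z^t$.

Let $x_z$ and $p_z$ be the law of the allocation and $i$'s expected payment under $\sigma_z^t$. Regard types as functions of the allocation in state $s^t$, and put $\bar\theta=\operatorname{avg}_\theta\theta$. The expected increment of $Y$ is $\operatorname{avg}_z\langle x_z,z-\bar\theta\rangle$. The expected increment of $\bar D^t=\operatorname{avg}_\theta D_\theta^t$ is
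$$\operatorname{avg}_\theta\big(\langle x_\theta,\theta\rangle-p_\theta\big)-\operatorname{avg}_z\big(\langle x_z,\bar\theta\rangle-p_z\big)=\operatorname{avg}_z\langle x_z,z-\bar\theta\rangle .$$
The payments cancel, so the two drifts are equal in every stage auction.

After $\tau_i$, bidder $i$ no longer uses the code and $Y$ has no drift. Hence
$$M^t=Y^t-\bar D^{t\wedge\tau_i}$$
is a martingale with increments bounded by $2F+\beta$.

*Step 4: the signal arrives in time.* By Kolmogorov's inequality,
$$\mathbb P\Big(\max_{t\le\bar t}|M^t|\ge H-\rho/2\Big)\le\frac1{8n}.$$
By (9) and Markov's inequality, $\mathbb P(Z\ge\rho/2)\le1/(8n)$.

Through round $\tau$, the run is the all-hesitant run. So with probability at least $1/(4n)$, we have $\tau_i=\tau\le\bar t$ and neither of these two events occurs. In that case, every $t<\tau_i$ has $|\bar D^t|<\rho/2$ and hence $|Y^t|<H$. It follows that $\tau_i\le\tau^*$.

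Whenever $\tau_i\le\tau^*$, we have $\bar D^{\tau_i}\ge\rho/(2m)-Z$. In all other cases, $\bar D^{\tau^*}\ge-Z$. Optional stopping and (9) give
$$\mathbb EY^{\tau^*}=\mathbb E\bar D^{\tau^*\wedge\tau_i}\ge\frac\rho{8nm}-\frac\rho{16nm}=\frac\rho{16nm}.$$

*Step 5: conclusion.* We have $H+2F\le\rho+17F\sqrt{n\bar t}$. This uses $\beta\le2F$ under (A1), and (8) under (A2). Hesitating therefore raises $\mathbb P(E^+)$ above $1/2$ by at least
$$\frac{\rho}{32nm\,(\rho+17F\sqrt{n\bar t})}.$$
Applying (10) to both strategies of $i$ gives the claimed gain on average over the code. Some fixed code achieves at least this average. With that code fixed, the strategies of $i$ and $j$ share no randomness, so they are allowed in Definition 2. ∎

## Appendix D: Proofs of Theorem 2 and Corollary 1

Take $a^{-i}=0$ if $a=i$, and $a^{-i}=a$ otherwise. The left side of (1) is then at most $3\lambda^2/(2+\lambda)\le\kappa^2$. All transition probabilities are at least $1/6$. The VCG utility of bidder $i$ is $U_i=(v_i-v_j)^+$, where $j$ is the other bidder.

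Write $\Lambda=\mathrm{Reg}(T)$, which we may assume is finite. The welfare loss in each round is nonnegative. Under compliant play, its expected total is at most $3\Lambda$.

**Proof of (4).** Let $\Delta=\min\{1/2,\rho/(48\Lambda)\}$. Bidder 1 is truthful with value $1$. Apply Lemma 3 to bidder 2 with the two types $\theta'=1/2$ and $\theta=1/2-\Delta$.

In the first run, she has type $\theta'$ and always plays $\sigma_{\theta'}^t$. Let $x^t$ be her conditional probability of winning round $t$. Each win loses $1/2$ in welfare, so $\mathbb E\sum_tx^t\le6\Lambda$. By Markov's inequality, the event $\sum_tx^t<\rho/(4\Delta)$ has probability at least $1/2$.

In the second run, she has type $\theta$. She plays $\sigma_{\theta'}^t$ until $D_\theta^t\ge\rho/2$, and then switches to $\sigma_\theta^t$. Both runs are compliant by Fact 1. Couple them until the switch.

Since payments cancel, $g^t(\theta,\theta')+g^t(\theta',\theta)\le\Delta x^t$. The second inequality of Lemma 3 gives $\sum_{u\le t}g^u(\theta',\theta)\ge-2h\ge-\rho/4$. Hence
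$$D_\theta^t\le\Delta\sum_{u\le t}x^u+\rho/4 .$$
So with probability at least $1/2$ she never switches, and $X_1$ is the same in both runs. Its two targets differ by $\Delta T$, so $\Delta T/2\le2\Lambda$. This gives $\Lambda\ge T/8$ or $\Lambda^2\ge\rho T/192$, and either implies (4).

**Proof of (5).** The claim is trivial if $\kappa=0$ or $24\Lambda\ge T$. Otherwise, apply Lemma 4 with $\Theta_1=\Theta_2=\{1/2,1\}$. The market is revealing with $F=2/\kappa$, by taking for bidder $i$
$$\phi_v(s,s')=\frac v\lambda\Big(\mathbb I\{s'=i\}-\frac{1-\lambda}3\Big).$$
Condition (i) holds by the definition of $\Lambda$, and (ii) holds with $\gamma=1/2$.

For (iii), consider hesitant bidders with values $(1,1/2)$ and with values $(1/2,1)$. The two runs coincide through round $\tau$. For every allocation, the welfare losses under the two profiles add up to at least $1/2$. Therefore $\mathbb E\min\{\tau,T\}\le12\Lambda$.

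Take $\bar t=\lfloor24\Lambda\rfloor$. Then $1\le\bar t<T$, using (4), and Markov's inequality gives $\mathbb P(\tau>\bar t)<1/2$. Lemma 4 now yields (5).

Finally, let $\Gamma=\max\{\mathrm{Reg}(T),\mathrm{Gain}(T)\}$. By (5), $5\Gamma\ge cT\min\{1,\kappa\rho/\sqrt\Gamma\}$. Hence $\Gamma=\Omega(\min\{T,(\kappa\rho T)^{2/3}\})$. Together with (4), this proves the last claim. ∎

**Proof of Corollary 1.** Choose $T_1\ge4$ with $24\,\mathrm{Reg}(T_1)<T_1$. The argument above gives (iii) with $\bar t=\lfloor24\,\mathrm{Reg}(T_1)\rfloor$. Under (A1), hesitant strategies do not depend on the horizon. So (iii) holds with the same $\bar t$ for all $T\ge T_1$. Lemma 4 then gives $\mathrm{Gain}(T)\ge c'T-4\,\mathrm{Reg}(T)$, where $c'>0$ does not depend on $T$. ∎

## Appendix E: Proof of Theorem 3

**Necessity.** Suppose that $f$ is implementable but not serial, and that $\rho_T\ge c\sqrt T$ along a subsequence, for some $c>0$.

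If some bidder with at least two types satisfies the first condition of Definition 4 for all her types, then one of the corresponding restrictions is not serial. Pass to that restriction and repeat. The process ends with type sets on which:

- $f$ is not constant;
- every bidder with at least two types has a type at which her utility depends on the others' types.

Apply Lemma 4 to these type sets. Changing the others' types one at a time gives (ii) with a constant $\gamma>0$. Definition 6 gives (i) with $\Lambda=o(T)$.

For (iii), take two profiles on which $f$ differs. On the event $\tau>T$, hesitant bidders produce the same frequencies and payments under both profiles. Convergence in $L^1$ thus forces $\mathbb P(\tau>T)\to0$. So (iii) holds with $\bar t=T$ for large $T$.

Lemma 4 gives $\mathrm{Gain}(T)=\Omega(T)$ along the subsequence, a contradiction.

**Sufficiency when $\rho_T=o(\sqrt T)$.** Choose $N=o(T)$ with $(\rho_T^2+\ell)/N\to0$. Fix $K_0$ such that $(3/4)^{K_0}$ is smaller than the sup-norm distance between any two distinct types of the same bidder. Since $\eta\to0$, we have $K\ge K_0$ for large $T$.

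Run the exploration and the first $K_0$ probing phases of Algorithm 1, which take $o(T)$ rounds. Round each $\hat r_i$ to a nearest type $\hat\theta_i$. Then play the policy of $q(\hat\theta)$ and charge $p(\hat\theta)$ in each round. This mechanism is stage-truthful.

The proofs of Lemmas 1 and 2 apply with $K_0$ in place of $K$. In particular, a compliant bidder has $\hat\theta_i=\theta_i$ with probability $1-o(1)$, against arbitrary opponents. Proposition 1(a) then gives convergence to $f(\theta)$.

Since $f$ is truthful, every strategy of bidder $i$ earns at most
$$T\,\mathbb E\,U_i(\theta_i,\hat\theta_{-i})+o(T),$$
where the expectation is taken under that strategy. Her truthful strategy attains its own such bound up to $o(T)$. Apply Lemma 2 to $W=U_i(\theta_i,\hat\theta_{-i})$, with $\omega_k=O(1)$, $\epsilon_k=O(\rho_T/N)$ and $L=O(N)$. Her strategy changes $\mathbb EW$ by $O(\rho_T/\sqrt N)=o(1)$. Hence $\mathrm{Gain}(T)=o(T)$.

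**Sufficiency when $f$ is serial.** Choose $N=o(T)$ with $(\rho_T+\ell)/N\to0$. After exploration, follow the recursion in Definition 4. At each step, run the $K_0$ probing phases for the designated bidder alone, and fix her type at $\hat\theta_i$. When the restricted mechanism becomes constant, play its outcome for the remaining rounds.

This mechanism is stage-truthful, and its probing takes $o(T)$ rounds. As above, each compliant bidder who is probed is identified with probability $1-o(1)$. This gives convergence to $f(\theta)$.

A bidder's messages affect nothing until her turn, and affect nothing at all if her turn never comes. Condition on a history at which her turn begins. On the remaining type sets, $U_i(\theta_i,\cdot)$ equals a constant $u$. Whatever the others do, her truthful strategy earns $Tu-o(T)$ on average. By the truthfulness of $f$, every outcome that can still be reached is worth at most $u$ per round to her. Hence $\mathrm{Gain}(T)=o(T)$. ∎
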